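\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textbf{Parity Determines the Best Lipschitz Constant of Barrier Function Filters for One-Sided High-Order Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rectified control barrier functions (ReCBFs) encode a constraint of high relative degree $r$ in a single control barrier function (CBF), but their controllers can have large Lipschitz constants. This paper determines how much any CBF can improve on them. We consider a one-sided output constraint for a globally Lipschitz system in normal form with one unconstrained input, and the Lipschitz constant of the min-norm safety filter over states and nominal inputs of size at most $R$. For every ReCBF, this constant grows faster than $R$. We prove that a nondecreasing bound $\Lambda(R)\geq1$ is achieved by some CBF, up to a constant factor, if and only if $r$ is odd or $\int_0^\infty\Lambda(R)^{-r}\dd R<\infty$. In particular, a CBF with a globally Lipschitz filter exists exactly when $r$ is odd. For integrator chains on a fixed operating range, resting at a small clearance $\delta$ from the constraint boundary costs a Lipschitz constant of order exactly $\delta^{-1/r}$ for even $r$, and of order one for odd $r$.
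\end{abstract}

\section{Introduction}
A control barrier function (CBF) \cite{Ames17} turns a state constraint into one affine inequality on the input. Projecting a nominal input onto this inequality gives a safety filter. The Lipschitz constant of the filter measures how strongly it amplifies state errors and how abruptly it can intervene.

For constraints of relative degree $r\geq2$, the usual tool is the high-order CBF (HOCBF) \cite{Nguyen16,Xiao22,Tan22}. With linear dynamics, an affine constraint and linear gains, its filter is piecewise affine \cite{Mestres26} and globally Lipschitz. Its safe set, however, is an intersection of $r$ sets, so theory developed for a single barrier does not apply directly.

Several constructions do give a single barrier. These include the bounded correction of \cite[Prop.~4]{Ames17}, backstepping \cite{Taylor22}, and the rectified CBFs (ReCBFs) of Ong, Cohen, Molnar and Ames \cite{Ong24}, which are our starting point. Those authors report that poor tuning produces large Lipschitz constants, and they leave the dependence on the tuning open. Gacsi, Cohen and Molnar \cite{Gacsi25} observe chattering as the ReCBF margin shrinks and propose activated backstepping as a remedy.

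Existing regularity theory gives conditions under which the filter of a \emph{given} CBF is bounded, continuous or locally Lipschitz \cite{Xu15,Jankovic18,Alyaseen23,Mestres23}. The difficulties caused by states where the input drops out of the CBF inequality are also documented \cite{Brunke24}. We know of no earlier result that identifies the smallest Lipschitz constant over \emph{all} CBFs for a given constraint.

We answer this question for a one-sided output constraint and a globally Lipschitz system in normal form with an unconstrained scalar input. Let $\Lambda_h(R)$ be the Lipschitz constant of the filter of a CBF $h$ over states and nominal inputs of size at most $R$.
\begin{itemize}
\item For every ReCBF, whatever its tuning, $\Lambda_h(R)/R\to\infty$ (Corollary~\ref{cor:recbf}).
\item For odd $r$ there is a smooth concave CBF with a globally Lipschitz filter (Theorem~\ref{thm:odd}).
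\item For even $r$, every CBF satisfies $\int_0^\infty\Lambda_h(R)^{-r}\dd R<\infty$, and every nondecreasing growth rate that passes this test is attained up to a constant factor (Theorems~\ref{thm:lower} and~\ref{thm:even}). Thus $R^{1/r}\log R$ is possible and $R^{1/r}$ is not.
\item For integrator chains the same dichotomy appears at $R=1$. Resting at a small clearance $\delta$ costs order $\delta^{-1/r}$ for even $r$ and order one for odd $r$ (Theorem~\ref{thm:main}).
\end{itemize}
Parity enters for the following reason. When the CBF inequality holds with equality, the zero level set of the barrier is invariant in \emph{both} directions of time. An input impulse changes the output by a multiple of $t^{r-1}$, which has the same sign in the past and in the future only when $r$ is odd.

\section{Preliminaries and Problem Formulation}
\subsection{Control Barrier Functions and Their Filters}
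Fix $r\geq2$. We study the system\footnote{We write $|\cdot|$ for the maximum norm, $e_i$ for the coordinate vectors, $D$ for the derivative, and $L_fh=Dh\,f$. Smooth means $C^\infty$. The class $\mc K^e$ consists of continuous, strictly increasing functions $\alpha$ with $\alpha(0)=0$, defined on an interval around $0$. We write $\asymp$ for equality up to positive constant factors and set $1/\infty=0$. Constants $C$ may change from line to line.} $\dot x=f(x)+gu$ given by
\begin{equation}\label{eq:sys}
\dot\xi_i=\xi_{i+1}\quad(1\leq i<r),\qquad \dot\xi_r=a(x)+u,\qquad \dot\eta=q(x),
\end{equation}
where $x=(\xi,\eta)\in\R^r\times\R^{n-r}$, $u\in\R$, and $a,q$ are smooth and globally Lipschitz. The constraint function is $\psi(x)=\xi_1$, and the constraint set is $\mc C=\{\xi_1\geq0\}$. Every single-input linear system with an affine constraint of relative degree $r$ takes this form after an affine change of coordinates and a scaling of the input. The \emph{integrator chain} is the case $n=r$, $a=0$.

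\begin{definition}[cf.\ \cite{Ames17,Ong24}]
A \emph{CBF for $\mc C$} is a function $h\in C^1(\R^n)$ whose safe set $\mc S=\{h\geq0\}$ is a nonempty subset of $\mc C$, together with $\alpha\in\mc K^e$ and an open set $\mc E\supset\mc S$, such that
\[
\mc U(x)\coloneqq\{u:\ L_fh(x)+L_gh(x)u\geq-\alpha(h(x))\}\neq\emptyset\qquad\text{for all }x\in\mc E.
\]
Its \emph{filter} $k(x,v)$ is the point of $\mc U(x)$ nearest to the nominal input $v$.
\end{definition}

Where $L_gh\neq0$, put $B\coloneqq-(L_fh+\alpha(h))/L_gh$. Then
\begin{equation}\label{eq:filter}
k(x,v)=\begin{cases}\max\{v,B(x)\}&\text{if }L_gh(x)>0,\\ v&\text{if }L_gh(x)=0,\\ \min\{v,B(x)\}&\text{if }L_gh(x)<0.\end{cases}
\end{equation}
A trajectory that starts in $\mc S$ and uses inputs in $\mc U(x)$ while in $\mc E$ cannot leave $\mc S$, since $\dot h>0$ at points of $\mc E$ where $h<0$.

\begin{definition}
The \emph{gain} $\Lambda_h(R)\in[1,\infty]$ is the least $L\geq1$ such that
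\[
|k(x,v)-k(\tilde x,v)|\leq L|x-\tilde x|\qquad\text{whenever }x,\tilde x\in\mc E\text{ and }|x|,|\tilde x|,|v|\leq R.
\]
\end{definition}
The filter is always $1$-Lipschitz in $v$, so it is globally Lipschitz on $\mc E\times\R$ exactly when $\Lambda_h$ is bounded. Since $\Lambda_h$ is nondecreasing, for any $p>0$ we have
\begin{equation}\label{eq:cond}
\sum_{j\geq0}\frac{2^j}{\Lambda_h(2^j)^{p}}<\infty\iff\int_0^\infty\frac{\dd R}{\Lambda_h(R)^{p}}<\infty\implies\lim_{R\to\infty}\frac{\Lambda_h(R)}{R^{1/p}}=\infty .
\end{equation}

\subsection{Rectified Control Barrier Functions}
Starting from $h_0=\psi$, the ReCBF of \cite{Ong24} is $h=h_{r-1}$, where
\begin{equation}\label{eq:recbf}
h_i=h_{i-1}-\ReLU\Big(-\gamma_i\big(L_fh_{i-1}+\alpha_{i-1}(h_{i-1})-\varepsilon_i\big)\Big).
\end{equation}
Here $\alpha_i,\gamma_i\in\mc K^e$ are sufficiently differentiable, $\gamma_i'(0)=0$, and the optional margins $\varepsilon_i\geq0$ follow \cite[Rem.~1]{Ong24}.

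\begin{example}\label{ex:recbf}
Take the double integrator with $\alpha_0(s)=\alpha(s)=s$, $\gamma_1(s)=s|s|^{p-1}$, $p\geq2$, margin $\varepsilon>0$, and $\mc E=\R^2$. Put $s=\varepsilon-\xi_1-\xi_2$. The filter returns $v$ when $s\leq0$. When $s>0$ we have $h=\xi_1-s^p$ and
\[
k(x,v)=\max\{v,\chi(s)-\xi_2\},\qquad \chi(s)=\frac{s+s^p-\varepsilon}{p\,s^{p-1}}.
\]
As $s\downarrow0$, $-\chi(s)\asymp s^{1-p}$ and $\chi'(s)\asymp s^{-p}$, while $\chi'$ is bounded away from $s=0$. For states and inputs of size $R$, the filter intervenes down to $s\asymp R^{-1/(p-1)}$. Hence $\Lambda_h(R)\asymp R^{p/(p-1)}$ for large $R$. The activation $p=2$ used in \cite{Ong24} gives $R^2$, whereas the HOCBF filter $\max\{v,-\xi_1-2\xi_2\}$ has Lipschitz constant $3$.
\end{example}

Our problem is to decide how much of this gap is due to the construction \eqref{eq:recbf}, and how much is forced by the use of a single CBF.

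\section{Lower Bounds on the Gain}
The bounds in this section hold for every $\alpha$ and every neighborhood $\mc E$. Zero need not be a regular value of $h$. The integral bounds are trivial if $\Lambda_h(R)=\infty$ for some $R$. In their proofs we therefore assume that $\Lambda_h$ is finite, so that $k$ is locally Lipschitz.

\subsection{Filters That Switch Off}
The first bound is an Osgood-type condition: the threshold $B$ must become infinite within a finite distance.

\begin{theorem}\label{thm:off}
Let $h$ be a CBF for $\mc C$. If $L_gh$ vanishes at some point of $\mc S$, then $\int_0^\infty\Lambda_h(R)^{-1}\dd R<\infty$.
\end{theorem}
\begin{proof}
Let $x_*$ be such a point, and let $\mc E_*$ be its connected component in $\mc E$. Suppose that $L_gh\equiv0$ on $\mc E_*$. Then every input is admissible there, so the trajectory from $x_*$ under $u=-a(x)-1$ stays in the closed set $\mc S\cap\mc E_*$. This trajectory exists for all time and has $\xi_1^{(r)}=-1$, contradicting $\mc S\subset\mc C$.

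The zero set of $L_gh$ therefore has a boundary point in $\mc E_*$. Near it we find a unit-speed segment $x(s)\in\mc E$, $0\leq s\leq s_*$, on which $L_gh$ vanishes only at $s_*$. Suppose that $L_gh>0$ for $s<s_*$; the other sign is symmetric. For every $v$, continuity gives $\max\{v,B(x(s))\}\to v$ as $s\uparrow s_*$. Hence $B(x(s))\to-\infty$.

For large $j$, let $s_j$ be the first $s$ with $B(x(s))=-2^j$. Taking $v=-2^{j+1}$ gives
\[
2^j\leq\Lambda_h(2^{j+1})\,(s_{j+1}-s_j).
\]
The increments sum to at most $s_*$, and \eqref{eq:cond} completes the proof.
\end{proof}

\begin{corollary}\label{cor:recbf}
A CBF $h$ for $\mc C$ satisfies $\int_0^\infty\Lambda_h(R)^{-1}\dd R<\infty$, and so $\Lambda_h(R)/R\to\infty$, in each of the following cases:
\begin{enumerate}
\item[(i)] $h$ is a ReCBF;
\item[(ii)] $\mc S$ is compact;
\item[(iii)] $\xi_1$ is bounded on $\mc S$, and all solutions from $\mc S$ under $u=k(x,-a(x))$ exist for all $t\geq0$.
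\end{enumerate}
\end{corollary}
\begin{proof}
In each case we find a zero of $L_gh$ in $\mc S$. For (i), take $\xi_1=0$ and $\xi_2>\max_i\varepsilon_i$. By induction, every $h_i$ equals $\psi$ near this point. For (ii), take a maximizer of $h$.

For (iii), suppose that $L_gh\neq0$ on $\mc S$, and let $\sigma$ be its sign at some point of $\mc S$. Increasing $\sigma\xi_r$ increases $h$, so it keeps the point in $\mc S$ and preserves the sign. We may thus start with $\sigma\xi_r\geq1$. The solution stays in $\mc S$, so $L_gh$ keeps the sign $\sigma$ along it, and \eqref{eq:filter} gives $\sigma\dot\xi_r\geq0$. Then $\xi_1$ is unbounded, a contradiction.
\end{proof}

Letting $p\to\infty$ in Example~\ref{ex:recbf} shows that $R$ cannot be replaced by a higher power in case (i) for $r=2$. After a shift of $\xi_1$, case (iii) covers the interval constraint used as the running example of \cite{Ong24}. For that constraint, superlinear gain is shared by every CBF with a complete closed loop.

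\subsection{Even Relative Degree}
A CBF may avoid Theorem~\ref{thm:off} by keeping $L_gh\neq0$. For even $r$, its safe set then contains curves that move quickly toward the boundary of $\mc C$.

\begin{lemma}\label{lem:descent}
Let $r$ be even, $h$ a CBF for $\mc C$, $\sigma\in\{-1,1\}$ and $\rho,V>0$. Suppose that $\sigma L_gh>0$ and $|f+gB|\leq V$ on $\mc S_{2\rho}\coloneqq\mc S\cap\{|x|\leq2\rho\}$. For each $\bar x\in\mc S$ with $|\bar x|\leq\rho$ there is a $C^1$ curve $x:[0,\rho/(2V)]\to\mc S_{2\rho}$ such that
\[
\xi_1(0)\leq\bar\xi_1,\qquad \xi_i(0)=\bar\xi_i\quad(1<i<r),
\]
and the functions $y_i\coloneqq(-\sigma)^{i-1}\xi_i$ satisfy $\dot y_i=y_{i+1}$ for $i<r$ and $y_r\leq-\rho/2$.
\end{lemma}
\begin{proof}
Move the coordinate $\xi_r$ of $\bar x$ to $\sigma\rho$. This does not decrease $h$, so the point stays in $\mc S$. Next, decrease $\xi_1$ until $h=0$. This happens at a value in $[0,\bar\xi_1]$, because $h<0$ when $\xi_1<0$. The resulting point has norm $\rho$.

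In $\{|x|<2\rho\}$, the set $\{h=0\}$ is a relatively closed $C^1$ hypersurface, and the continuous field $-\sigma(f+gB)$ is tangent to it. Peano's theorem, applied in local charts, gives an integral curve on this hypersurface from our point. Its speed is at most $V$. It therefore exists for time $\rho/(2V)$ and moves by at most $\rho/2$, so $\sigma\xi_r\geq\rho/2$ throughout. We have $\dot\xi_i=-\sigma\xi_{i+1}$, which gives $\dot y_i=y_{i+1}$. Since $r$ is even, $y_r=-\sigma\xi_r$.
\end{proof}

Applying the lemma once at every dyadic scale gives the main lower bound.

\begin{theorem}\label{thm:lower}
If $r$ is even, every CBF $h$ for $\mc C$ satisfies $\int_0^\infty\Lambda_h(R)^{-r}\dd R<\infty$.
\end{theorem}
\begin{proof}
In this proof $R$ ranges over $1,2,4,\dots$. By \eqref{eq:cond}, we must show that
\begin{equation}\label{eq:goal}
\sum_R R^{1-r}\big(R/\Lambda_h(R)\big)^r<\infty .
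\end{equation}
This is clear if $R/\Lambda_h(R)$ is bounded, so assume that it is not. Put $\rho_j=2^j$, and let $R_j$ be the least $R$ with $R/\Lambda_h(R)\geq8\rho_j$. In particular, $R_j\geq8\rho_j$.

Fix $x_0\in\mc S$. By Theorem~\ref{thm:off} and $\Lambda_h\geq1$, we may assume that $L_gh(x_0)\neq0$. Let $\sigma$ be its sign, and choose $j_0\geq0$ with $|x_0|,|B(x_0)|\leq\rho_{j_0}$. Let $j\geq j_0$, $x\in\mc S_{2\rho_j}$ and $v=-\sigma R_j$. Then $k(x_0,v)=B(x_0)$, so
\[
|k(x,v)|\leq\rho_j+3\rho_j\Lambda_h(R_j)\leq R_j/2 .
\]
Thus the filter at $x$ moves $v$ in the direction $\sigma$. By \eqref{eq:filter}, $\sigma L_gh(x)>0$ and $|B(x)|\leq R_j/2$. Since $f$ has linear growth, Lemma~\ref{lem:descent} applies with $\rho=\rho_j$ and $V=CR_j$, where $C$ does not depend on $j$.

Apply the lemma for $j=j_0,j_0+1,\dots$, first at $x_0$ and then at the endpoint of the previous curve. This is allowed because $2\rho_j=\rho_{j+1}$. The $j$th curve has duration $\tau_j=\rho_j/(2CR_j)$. Concatenate the curves on $[0,t_\infty)$, where $t_\infty=\sum_j\tau_j$. At the junctions, $y_2,\dots,y_{r-1}$ are continuous and $y_1=\xi_1$ can only jump down. Taylor's formula gives
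\begin{equation}\label{eq:taylor}
0\leq y_1(t)\leq P(t)-\int_0^t\frac{(t-s)^{r-2}}{(r-2)!}\,|y_r(s)|\dd s,\qquad 0\leq t<t_\infty,
\end{equation}
for a fixed polynomial $P$ of degree at most $r-2$.

Since $|y_r|\geq1/2$, inequality \eqref{eq:taylor} forces $t_\infty<\infty$, so $P$ is bounded on $[0,t_\infty)$. Once the $j$th curve has ended, it contributes at least $\rho_j\tau_j^{r-1}/(2(r-1)!)$ to the integral. Letting $t\uparrow t_\infty$ yields
\[
\sum_{j\geq j_0}\rho_j^rR_j^{1-r}<\infty .
\]
In \eqref{eq:goal}, the terms with $R/\Lambda_h(R)<8\rho_{j_0}$ have a finite sum. The terms with $8\rho_j\leq R/\Lambda_h(R)<16\rho_j$ all have $R\geq R_j$, so they sum to at most $2(16\rho_j)^rR_j^{1-r}$. This proves \eqref{eq:goal}.
\end{proof}

\section{CBFs That Attain the Bounds}
\subsection{A Barrier from Periodic Predictions}
We predict the output with an undamped oscillator and require the harmonic mean of the prediction to be at least $\varepsilon$. Barriers built from predicted trajectories \cite{Breeden21} and from their soft minima \cite{Rabiee25} are known. Here the prediction is periodic, which makes the condition invariant in both directions of time. We then define $h$ by translating the safe set along a fixed vector, a standard device in vector optimization \cite{Gerth90}.

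Let $m=2d+1$ be the largest odd integer with $m\leq r$. For $\xi\in\R^r$, write $\hat\xi=(\xi_1,\dots,\xi_m)$. Given $\omega\geq1$, let $A\in\R^{m\times m}$ be the companion matrix, with ones on the superdiagonal, of
\[
s\prod_{j=1}^d(s^2+j^2\omega^2),
\]
and let $b=e_m\in\R^m$. For $w\in\R^m$, put $T[w](t)=e_1^\top e^{At}w$. This is the trigonometric polynomial of period $2\pi/\omega$ and degree at most $d$ whose derivatives of orders $0,\dots,m-1$ at $t=0$ are the entries of $w$. We write $\langle\cdot\rangle$ for the mean over one period.

We have $Ae_1=0$ and $T[e_1]\equiv1$. Comparing derivatives at $t=0$ shows that the impulse response is a multiple of the de la Vall\'ee Poussin kernel:
\begin{equation}\label{eq:G}
G(t)\coloneqq T[b](t)=\frac{1}{(2d)!}\Big(\frac2\omega\sin\frac{\omega t}{2}\Big)^{2d},\qquad 0\leq G(t)\leq\frac{t^{2d}}{(2d)!}.
\end{equation}
Rescaling time gives a constant $c_m$, independent of $\omega$, with
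\begin{equation}\label{eq:flat}
\|T[w]-w_1\|_\infty\leq c_m|w|/\omega .
\end{equation}
Fix $\lambda>0$ and put $\ell=(1,-\lambda,\dots,(-\lambda)^{r-1})$. By \eqref{eq:flat}, we may and do take $\omega$ so large that $T[\hat\ell]\geq1/2$. Finally, put $F(\xi,\nu)=(\xi_2,\dots,\xi_r,\nu)$, so that $\dot\xi=F(\xi,a(x)+u)$.

\begin{lemma}\label{lem:gauge}
Let $\varepsilon>0$. Let $w:\R^r\to\R^m$ and $\nu:\R^r\to\R$ be smooth, with $Dw$ bounded, and suppose that for all $\xi$:
\begin{enumerate}
\item[(a)] $Dw(\xi)F(\xi,\nu(\xi))=Aw(\xi)$;
\item[(b)] $T[Dw(\xi)\ell]\geq1/4$;
\item[(c)] $T[Dw(\xi)e_r]$ is nonnegative and not identically zero;
\item[(d)] $w_1(\xi)\leq\xi_1$.
\end{enumerate}
Then for each $\xi$ there is a unique number $h=h(\xi)$ with
\begin{equation}\label{eq:h}
T[w(\xi-h\ell)]>0,\qquad\Big\langle\frac{1}{T[w(\xi-h\ell)]}\Big\rangle=\frac1\varepsilon .
\end{equation}
As a function of $x$, $h$ is a smooth CBF for $\mc C$ with $\mc E=\R^n$, $\alpha(s)=\lambda s$, $L_gh>0$ and
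\begin{equation}\label{eq:B}
B(x)=\nu(\xi-h\ell)+(-\lambda)^rh-a(x).
\end{equation}
It is globally Lipschitz, with a constant that depends only on $r$, $\omega$ and the bound on $Dw$. Its safe set contains every $x$ with $T[w(\xi)]\geq\varepsilon$.
\end{lemma}
\begin{proof}
By (b), $T[w(\xi-c\ell)](t)$ decreases in $c$ at rate at least $1/4$ for each $t$. It is therefore positive for all $t$ exactly when $c$ lies in some interval $(-\infty,c_*)$ with $c_*$ finite. On this interval, the mean of its reciprocal has positive derivative in $c$, and it tends to $0$ as $c\to-\infty$. At $c=c_*$ the trigonometric polynomial is nonnegative and has a zero, so its reciprocal is not integrable. By monotone convergence, the mean tends to $\infty$ as $c\uparrow c_*$. Hence \eqref{eq:h} has a unique solution, and this solution is nonnegative if $T[w(\xi)]\geq\varepsilon$.

Put $\zeta=\xi-h\ell$ and $T=T[w(\zeta)]$. By the implicit function theorem, $h$ is smooth and
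\begin{equation}\label{eq:Dh}
Dh(\xi)\,y=\frac{\langle T[Dw(\zeta)y]\,T^{-2}\rangle}{\langle T[Dw(\zeta)\ell]\,T^{-2}\rangle},\qquad y\in\R^r .
\end{equation}
With (b), this gives $|Dh(\xi)y|\leq4\|T[Dw(\zeta)y]\|_\infty$, which is the Lipschitz bound. With (c), it gives $L_gh>0$. By (d), $0<T(0)=w_1(\zeta)\leq\xi_1-h$, so $\mc S\subset\mc C$. Since $h(\xi+c\ell)=h(\xi)+c$, the set $\mc S$ is nonempty and $Dh\,\ell=1$.

If $u$ equals the right-hand side of \eqref{eq:B}, then $\dot\xi=F(\zeta,\nu(\zeta))-\lambda h\ell$. For $y=F(\zeta,\nu(\zeta))$, condition (a) makes the numerator of \eqref{eq:Dh} equal to $\langle T'\,T^{-2}\rangle$, which vanishes by periodicity. Hence this input gives $\dot h=-\lambda h$, proving \eqref{eq:B}.
\end{proof}

\subsection{Odd Relative Degree}
For odd $r$ we have $m=r$, and the oscillator uses all of $\xi$.

\begin{theorem}\label{thm:odd}
Let $r$ be odd and $\varepsilon>0$. Lemma~\ref{lem:gauge} applies to $w(\xi)=\xi$ and $\nu(\xi)=b^\top A\xi$. The resulting CBF is concave, and $\Lambda_h(R)\leq C$ for all $R$, with $C$ independent of $\varepsilon$.
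\end{theorem}
\begin{proof}
Condition (a) is the definition of the companion matrix, (b) holds by the choice of $\omega$, (c) is \eqref{eq:G}, and (d) is an equality. By \eqref{eq:B}, $B+a$ is linear in $(\xi,h)$. The Lipschitz constant of $h$ does not depend on $\varepsilon$, so the bound on the gain follows from \eqref{eq:filter}. Finally, $h(\xi)\geq c$ exactly when $\xi-c\ell$ belongs to the convex set $\{w:\ T[w]>0,\ \langle1/T[w]\rangle\leq1/\varepsilon\}$. Hence $h$ is concave.
\end{proof}

\subsection{Even Relative Degree}
For even $r$ we have $m=r-1$, and one coordinate is left over. Put
\[
z(\xi)=\xi_r-b^\top A\hat\xi,\qquad\text{so that}\qquad \tfrac{\mathrm d}{\mathrm dt}\hat\xi=A\hat\xi+bz .
\]
We let $z$ decay according to $\dot z=-\beta(z)$ and add its entire future effect to the prediction.

Let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing with $\int_0^\infty\Lambda^{-r}<\infty$. We first regularize it. For $R>0$, define
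\[
\frac{1}{\bar\Lambda(R)}=\int_0^\infty\frac{e^{-s}}{\Lambda(Rs)}\dd s=\frac1R\int_0^\infty\frac{e^{-t/R}}{\Lambda(t)}\dd t .
\]
The first expression shows that $\bar\Lambda$ is nondecreasing and that $1\leq\bar\Lambda\leq2\Lambda$. By Minkowski's inequality, it also gives $1/\bar\Lambda\in L^r(0,\infty)$. The second shows that $\bar\Lambda$ is smooth and that $\bar\Lambda(R)/R$ is nonincreasing. Hence $\kappa(y)\coloneqq\bar\Lambda(1+\log(1+e^y))$ is smooth, nondecreasing, at least $1$, and of at most linear growth on $\R$. Moreover,
\begin{equation}\label{eq:kappa}
\int_0^\infty\kappa^{-r}<\infty,\qquad \kappa(cR)\leq2(c+2)\Lambda(R)\quad\text{for }c\geq0,\ R\geq1 .
\end{equation}

For $\mu\geq1$, let $\beta$ solve $\beta'=\mu\kappa(\beta)$ with $\beta(0)=0$. It is a smooth increasing bijection of $\R$ with $\beta'\geq\mu$. Let $\varphi(s,z)$, $s\geq0$, be the flow of $\dot z=-\beta(z)$, and set
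\begin{equation}\label{eq:even}
\begin{gathered}
W(z)=\int_0^\infty e^{-As}b\,\varphi(s,z)\dd s,\qquad w(\xi)=\hat\xi+W(z(\xi))-\varepsilon e_1,\\
\nu(\xi)=b^\top A(\xi_2,\dots,\xi_r)^\top-\beta(z(\xi)).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:even}
Let $r$ be even and let $\Lambda$ be as above. There is a constant $C\geq1$, depending only on the system, $\lambda$, $\omega$ and $\Lambda$, with the following property. For all $\varepsilon\in(0,1]$ and $\mu\geq C\varepsilon^{-1/r}$, Lemma~\ref{lem:gauge} applies to \eqref{eq:even}, and the resulting CBF satisfies
\[
\Lambda_h(R)\leq C\mu\Lambda(R)\qquad\text{for all }R\geq1 .
\]
\end{theorem}
\begin{proof}
The matrices $e^{-As}$ are bounded, and
\[
|\varphi|\leq e^{-\mu s}|z|,\qquad 0<\partial_z\varphi=\exp\Big(-\int_0^s\beta'(\varphi)\Big)\leq e^{-\mu s}.
\]
Differentiating this formula shows inductively that all higher $z$-derivatives of $\varphi$ are $O(e^{-\mu s})$, locally uniformly in $z$. Thus $W$ is smooth, $Dw$ is bounded independently of $\mu$ and $\varepsilon$, and
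\begin{equation}\label{eq:Wprime}
0<T[W'(z)](t)=\int_0^\infty G(t-s)\,\partial_z\varphi(s,z)\dd s\leq\|G\|_\infty/\mu .
\end{equation}
Since $Dw\,e_r=W'$, condition (c) holds. Since $Dw\,\ell=\hat\ell+z(\ell)W'$, condition (b) holds once $\mu\geq4|z(\ell)|\,\|G\|_\infty$.

For (a), the identity $\beta(z)\partial_z\varphi=-\partial_s\varphi$ and an integration by parts give $\beta(z)W'(z)=bz-AW(z)$. Along $\dot\xi=F(\xi,\nu(\xi))$ we have $\dot z=-\beta(z)$. Therefore
\[
\dot w=A\hat\xi+bz-\beta(z)W'(z)=A(\hat\xi+W(z))=Aw .
\]

For (d), we need $W_1(z)=\int_0^\infty G(s)\varphi(s,z)\dd s\leq\varepsilon$. This is clear for $z\leq0$. For $z>0$, the flow stays above a level $y>0$ for a time at most $\int_y^\infty\dd s/\beta(s)$. We use \eqref{eq:G} with $2d=r-2$, apply Fubini's theorem, and then take $\beta(s)$ and $\beta(y)$ as new variables:
\[
(r-1)!\,W_1(z)\leq\int_0^\infty\Big(\int_y^\infty\frac{\dd s}{\beta(s)}\Big)^{r-1}\dd y
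=\mu^{-r}\int_0^\infty\Big(\int_y^\infty\frac{\dd s}{s\,\kappa(s)}\Big)^{r-1}\frac{\dd y}{\kappa(y)} .
\]
Hardy's inequality \cite{HLP} states that $y\mapsto\int_y^\infty\phi(s)\dd s/s$ has norm at most $r\|\phi\|_r$ in $L^r(0,\infty)$. Together with H\"older's inequality, it bounds the right-hand side by $\mu^{-r}r^{r-1}\int_0^\infty\kappa^{-r}$. By \eqref{eq:kappa}, (d) holds for $\mu\geq C\varepsilon^{-1/r}$.

It remains to bound the gain. By \eqref{eq:B},
\begin{equation}\label{eq:NZ}
B(x)=N(x)-\beta(Z(x)),\qquad Z(x)=z(\xi-h\ell),
\end{equation}
where $N+a$ and $Z$ are linear in $(\xi,h)$. The function $h$ is Lipschitz uniformly in $\mu$ and $\varepsilon$. It vanishes at $\xi=2\varepsilon e_1$, because $w=\varepsilon e_1$ there. Hence $N$ and $Z$ are uniformly Lipschitz, and $|N(x)|\leq CR$ whenever $|x|\leq R$ and $R\geq1$.

If also $|v|\leq R$ and $B(x)\geq v$, then $\beta(Z(x))\leq CR$, so \eqref{eq:kappa} gives
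\[
\beta'(Z(x))=\mu\kappa\big(\beta(Z(x))\big)\leq C\mu\Lambda(R).
\]
Thus $DB$ is bounded by $C\mu\Lambda(R)$ on the part of the ball where $B\geq v$. On the rest of the ball, $k(\cdot,v)=v$. Integrating along segments proves the claim.
\end{proof}

\subsection{The Optimal Gain}
The lower bounds and the constructions now match, both for large $R$ and on a fixed range.

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:sys} with $\mc C=\{\xi_1\geq0\}$.
\begin{enumerate}
\item[(i)] Let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing. A CBF for $\mc C$ with $\Lambda_h(R)=O(\Lambda(R))$ exists if and only if
\[
r\text{ is odd}\qquad\text{or}\qquad\int_0^\infty\Lambda(R)^{-r}\dd R<\infty .
\]
In that case $h$ can be chosen smooth and globally Lipschitz, with $\mc E=\R^n$, with $L_gh>0$, and with any prescribed compact set $Q\subset\{\xi_1>0\}$ inside $\mc S$. The implied constant may depend on $Q$.
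\item[(ii)] For the integrator chain and $\delta\in(0,1]$, let $\Gamma(\delta)$ be the infimum of $\Lambda_h(1)$ over all CBFs for $\mc C$ that allow rest at clearance $\delta$, meaning that $\delta e_1\in\mc S$ and $k(\delta e_1,0)=0$. Then, with constants depending only on $r$,
\[
\Gamma(\delta)\asymp1\quad\text{for odd }r,\qquad\Gamma(\delta)\asymp\delta^{-1/r}\quad\text{for even }r .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The equivalence follows from Theorems~\ref{thm:lower}, \ref{thm:odd} and~\ref{thm:even}. Given $Q$, choose $\varepsilon\leq1$ with $\xi_1\geq4\varepsilon$ on $Q$. By \eqref{eq:flat}, choose $\omega$ so large that $T[\hat\xi]\geq3\varepsilon$ on $Q$. For even $r$, use $W(0)=0$ and \eqref{eq:Wprime} to choose $\mu$ so large that $|T[W(z(\xi))]|\leq\varepsilon$ on $Q$. In both cases $T[w(\xi)]\geq\varepsilon$ on $Q$, so $Q\subset\mc S$.

(ii) For the upper bounds, fix $\lambda=1$ and $\omega$. If $r$ is odd, use Theorem~\ref{thm:odd} with $\varepsilon=\delta$. If $r$ is even, use Theorem~\ref{thm:even} with $\varepsilon=\delta/2$, $\Lambda(R)=1+R$ and $\mu=C\varepsilon^{-1/r}$. In both cases $h(\delta e_1)=0$ and $B(\delta e_1)=\nu(\delta e_1)=0$, as required.

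For odd $r$, the lower bound is $\Lambda_h\geq1$. Let $r$ be even, let $h$ allow rest at clearance $\delta$, and suppose that $L=\Lambda_h(1)<\infty$. Put $\rho=1/(8L)$. It suffices to show that $\delta\geq c\rho^r$ with $c>0$ depending only on $r$, so we may assume that $\delta\leq\rho$.

Put $k_-(x)=k(x,-1)$. Since $0\in\mc U(\delta e_1)$, we have $k_-(\delta e_1)\in[-1,0]$. On $\mc S_{2\rho}$, the function $k_-$ differs from this value by at most $3\rho L=3/8$. There are two cases.

If $k_-(\delta e_1)\leq-1/2$, then $-2\leq k_-\leq-1/8$ on $\mc S_{2\rho}$. The solution from $\delta e_1$ under $u=k_-(x)$ stays in $\mc S_{2\rho}$ for time $\rho/2$. Since $\xi_1\geq0$ at that time, $\delta\geq(\rho/2)^r/(8\,r!)$.

Otherwise $|k_-|<1$ on $\mc S_{2\rho}$. By \eqref{eq:filter}, $L_gh>0$ and $|B|<1$ there. Apply Lemma~\ref{lem:descent} with $\sigma=1$, $V=1$ and $\bar x=\delta e_1$. Since $y_1\geq0$ at time $\rho/2$, we get $\delta\geq(\rho/2)^r/(r-1)!$.
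\end{proof}

The stability and robustness that motivate the use of a single CBF hold globally for the new barriers, even though their safe sets are unbounded.

\begin{corollary}\label{cor:robust}
Let $h$ be given by Theorem~\ref{thm:odd} or~\ref{thm:even}. Let $k_{\rm d}$ be a locally Lipschitz nominal controller of at most linear growth, and let $\Delta(t)\in\R^n$ be bounded and measurable. Every solution of $\dot x=f(x)+g\,k(x,k_{\rm d}(x))+\Delta(t)$ exists for all $t\geq0$ and satisfies
\[
\dist(x(t),\mc S)\leq C\big(e^{-\lambda t}\dist(x(0),\mc S)+\|\Delta\|_\infty\big),
\]
where $C$ does not depend on $k_{\rm d}$, $\Delta$ or $x(0)$.
\end{corollary}
\begin{proof}
In both constructions $B(x)\leq C(1+|x|)$. For even $r$, this follows from \eqref{eq:NZ} and $-\beta(z)\leq\mu\kappa(0)|z|$. Hence $|k(x,v)|\leq|v|+C(1+|x|)$, and solutions exist for all time. If $L$ is a Lipschitz constant of $h$, then $\dot h\geq-\lambda h-L\|\Delta\|_\infty$ almost everywhere. Translation along $\ell$ gives
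\[
\dist(x,\mc S)/|\ell|\leq\max\{-h(x),0\}\leq L\dist(x,\mc S),
\]
and the estimate follows by comparison.
\end{proof}

\begin{remark}
The equivalence in Theorem~\ref{thm:main}(i) also holds for multi-input linear systems with an affine constraint $\psi$ of relative degree $r$, when $k$ is the Euclidean projection.

For sufficiency, evaluate the same $h$ at $\xi=(\psi,L_f\psi,\dots,L_f^{r-1}\psi)$. The input constraint then has the constant normal $L_gL_f^{r-1}\psi$, and the gain estimates are unchanged.

For necessity, we may assume that $\Lambda_h(R)/R\to0$ along a sequence. As $R\to\infty$, $k(x,Rv)/R$ tends to the projection of $v$ onto the cone $\{u:L_gh(x)u\geq0\}$, so this cone is the same for all $x\in\mc E$. It is not the whole space, by the argument that opens the proof of Theorem~\ref{thm:off}. Hence each $\mc U(x)$ is a half-space with one fixed inward unit normal $\theta$. Restrict the input to multiples of a vector $u_0$ with $\theta^\top u_0=1$ and $L_gL_f^{r-1}\psi\,u_0\neq0$. The resulting single-input filter is $\theta^\top k(x,v\theta)$, and Theorem~\ref{thm:lower} applies to it.
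\end{remark}

\section{Examples}
\begin{example}[Triple integrator]
Take $r=3$ and $\lambda=\omega=1$. Then $T[\ell]=2-\sin t-\cos t\geq1/2$. Whenever $T[\xi]>0$, we have $\langle1/T[\xi]\rangle^{-2}=\xi_1^2+2\xi_1\xi_3-\xi_2^2$, so \eqref{eq:h} is a quadratic equation. With $s=\xi_1+\xi_2$ and $y=\xi_2+\xi_3$, the CBF and its filter are
\[
h=\xi_1-\tfrac12\Big(\sqrt{y^2+2s^2+2\varepsilon^2}-y\Big),\qquad k(x,v)=\max\{v,\,-\xi_2-2h(x)\}.
\]
This can be checked directly. Write $M$ for the square root. Under $u=-\xi_2-2h$ we have $\dot s=y$, $\dot y=M-2s$ and $\dot M=y$, and so $\dot h=-h$. Also $h<\xi_1$ and $L_gh=(1-y/M)/2>0$.

The barrier subtracts one smoothed rectifier from $\psi$, whereas \eqref{eq:recbf} nests two exact ones. Since $B=M-2\xi_1-2\xi_2-\xi_3$, its gain is at most $5+\sqrt{12}<9$ for every $R$ and every $\varepsilon>0$.
\end{example}

\begin{example}[Comparison to ReCBFs \cite{Ong24}]
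For the double integrator, $A=0$ and $z=\xi_2$, and Theorem~\ref{thm:even} gives
\[
\mc S=\Big\{\xi_1+\int_0^{\xi_2}\frac{y}{\beta(y)}\dd y\geq2\varepsilon\Big\}.
\]
The choice $\Lambda(R)=\sqrt{1+R}\,\log(e+R)$ lowers the gain from the $R^2$ of Example~\ref{ex:recbf} to $O(\sqrt R\log R)$. No CBF achieves $O(\sqrt{R\log R})$.

On a fixed range, however, the ReCBF is already optimal in order. In Example~\ref{ex:recbf}, take $p=2$ and $\varepsilon=\delta+\sqrt\delta$ with $\delta$ small. Then $h(\delta e_1)=B(\delta e_1)=0$. For $|x|,|v|\leq1$, the filter intervenes only where $\chi(s)\geq-2$. This forces $s\geq\varepsilon/6$, so $\chi'(s)=(1+\varepsilon/s^2)/2=O(1/\varepsilon)$. Hence $\Lambda_h(1)=O(\delta^{-1/2})$, which matches Theorem~\ref{thm:main}(ii). For this problem, no other CBF avoids the growth of the gain as the clearance shrinks.
\end{example}

\section{Discussion and Conclusions}
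For a one-sided constraint on \eqref{eq:sys}, we have determined the smallest possible growth of the gain of a CBF filter. At odd relative degree, a single CBF can have a globally Lipschitz filter, as a linear HOCBF does. At even relative degree this is impossible, and the exact condition is that $\Lambda^{-r}$ be integrable. Rectification forces the stronger condition that $\Lambda^{-1}$ be integrable.

The results have limits. The gain is a worst case over nominal inputs for the min-norm filter, so one fixed nominal controller may give a smaller Lipschitz constant. Our constructions need a uniform relative degree and unconstrained inputs, and they do not replace ReCBFs when the relative degree is weak. They may also intervene at states where a ReCBF is inactive. Finally, for $r\geq3$ the motion along the boundary of $\mc S$ contains an undamped oscillation. We do not know whether it can be damped for every $r$ while keeping the optimal gain.

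\end{document}
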